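# ONE ROLLOUT, K CANDIDATES: CRITIC GUIDED SELECTION MATCHES TREE SEARCH FOR MULTI-TURN LLM AGENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A language model agent can execute many rollouts and keep the best, which requires resetting the environment. It can instead generate several candidate turns, rank them with a critic, and execute only one. We determine the exchange rate between these two resources in deterministic environments. For binary rewards, one rollout with $K$ optimally ranked candidates per turn succeeds at least as often as any tree search with $K$ rollouts. This holds for every generator and every horizon, even if the search knows the environment. For general returns, selection keeps a $1/e$ fraction of the value of such a search, and ranking by an expectile of the generator's return distribution keeps half the value of best-of-$K$. Neither constant can be improved. We also give guarantees for learned critics. If the generator's success probability is linear in $d$ features with bounded weights, an agent that starts without data and never resets matches pass@$K$ up to $\tilde O(d)$ episodes in total.

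## 1 INTRODUCTION

Language model agents improve when they are allowed several attempts. Best-of-$N$ sampling, beam search and backtracking are used both at test time and to collect training trajectories (Rohatgi et al., 2025; Djuhera et al., 2026). Each attempt costs environment interactions, however, and many environments cannot be returned to an earlier state.

Candidate selection avoids both costs, because discarded candidates are never executed (Zainullina et al., 2025; Bhandari et al., 2026). DCGPO (Anonymous, 2026) uses it for exploration and ranks candidates by the mean and dispersion of a distributional critic. Its theorem concerns advantage estimation for a fixed policy, and its selection rule is supported by experiments. Bhandari et al. (2026) give a condition under which selection improves on the generator. Neither result says how much interaction selection can replace. One might expect the answer to worsen with the horizon, since a selector commits at every turn while a search chooses in hindsight.

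We prove that $K$ candidates per turn replace $K$ rollouts at every horizon. Our contributions are:

- First, we show that selection matches every tree search without loss for binary rewards (Theorem 1). We find the asymptotically exact loss for general returns (Theorem 2) and derive a guarantee for DCGPO's own ranking rule (Corollary 1).
- Second, we quantify the value of a distributional critic. On tasks that $K$ attempts solve with constant probability, $m$ moments of the generator's return guarantee value $\Theta(K^{-1/(m+1)})$, whereas the full distribution guarantees $1/2$ (Proposition 1).
- Third, we show that selectors can be learned. With linear critics, the interaction cost of exploring from scratch is logarithmic in $K$ and the horizon (Theorem 3). With general critics, a search can be converted into a forward-only agent using a number of tasks that depends on neither (Theorem 4).

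## 2 PRELIMINARIES

**Turn-Level MDP.** An episode starts from a task $x_0$ and lasts $H$ turns, with shorter episodes padded. A history $x$ records the task, actions and observations. Actions are complete responses from a finite set. As in DCGPO, the environment is deterministic: executing $a$ at $x$ gives a unique history $xa$. A complete trajectory has a return $G\in[0,1]$, such as a rescaled discounted reward sum. Returns are *binary* if $G\in\{0,1\}$.

We fix a generator $\pi$. Let $Z^\pi(x)$ be the return when $\pi$ continues from $x$, and let $Z^\pi(x,a)=Z^\pi(xa)$.

**Candidate Selection.** Let $K\ge2$. A *$K$-selector* draws independent candidates $a^1,\dots,a^K\sim\pi(\cdot\mid x)$ at each turn and executes one of them. Set $V_K=G$ on complete trajectories and

$$V_K(x)=\mathbb E\max_{k\le K}V_K(xa^k).\tag{1}$$

This is the expected-max backup of Ghasemipour et al. (2021). By backward induction, $V_K$ is the largest value of a $K$-selector. It is attained by ranking with $Q_K(x,a)=V_K(xa)$, which is the mean critic of the selected behavior itself.

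Let $\psi(u)=\max(u,Ku)$. The *expectile* $\operatorname{ex}(Y)$ of a bounded random variable is the unique $v$ with $\mathbb E\psi(Y-v)=0$ (Newey & Powell, 1987).

**Tree Search.** An *$L$-rollout search* produces trajectories $\tau_1,\dots,\tau_L$ in order and outputs one of them. Each rollout starts at $x_0$ or at a prefix of an earlier trajectory, and continues with fresh draws from $\pi$. Starting points and the output may depend on everything generated so far and on full knowledge of $\pi$, the transitions and $G$. Let $S_L$ be the largest expected return of such a search from $x_0$. Let $B_L\le S_L$ be the expected maximum of $L$ independent returns. For binary returns, $B_L$ is pass@$L$.

This model includes every node-by-node search whose tree of samples has at most $L$ leaves, such as beam search, Monte Carlo tree search or backtracking. Start a new rollout whenever the search expands the root or a node that already has a child. Draw that rollout to the end and reveal its later actions only on request. The number of rollouts then equals the number of leaves.

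## 3 A PRELIMINARY STUDY OF DISPERSION-GUIDED SELECTION

We first ask how much of the generator's return distribution a selector needs.

**Setup.** An *$m$-moment selector* is a $K$-selector that sees only the first $m$ moments of $Z^\pi$ at its current and earlier histories and candidates. Let $\mathcal E_K$ be the class of environments and generators with $\Pr_\pi(G=1)\ge1/K$. On this class $B_K\ge1-1/e$.

**Proposition 1 (The Value of $m$ Moments).** *Let $m\ge1$. Some $m$-moment selector has value at least $\frac12K^{-1/(m+1)}$ on all of $\mathcal E_K$. There is a two-turn member of $\mathcal E_K$ on which every $m$-moment selector has value at most $11K^{-1/(m+1)}$. Ranking by $\operatorname{ex}(Z^\pi(x,a))$ has value at least $1/2$ on all of $\mathcal E_K$.*

**Observations and Motivation.** Adding dispersion to the mean improves the best guarantee from order $K^{-1/2}$ to order $K^{-1/3}$. A constant guarantee takes order $\log K$ moments. Two moments of the generator's return are therefore too few to replace $K$ attempts. This leads us to critics that evaluate the selected behavior or retain the full distribution. The proof is in Appendix B.4.

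## 4 METHOD AND GUARANTEES

### 4.1 Selection Matches Tree Search

We write $V_K$ for $V_K(x_0)$.

**Theorem 1 (Binary Returns).** *For binary returns, every generator, every horizon and every $L\le K$,*

$$1-V_K\le(1-S_L)^{K/L}.\tag{2}$$

*In particular, $V_K\ge S_K$. Equality holds whenever $H=1$.*

The selector is thus at least as good as $K/L$ independent repetitions of any $L$-rollout search. Applying the theorem to $\mathbf 1\{G\ge z\}$ shows that any one tail probability of a search can also be matched.

Selection can be far better than search. Suppose that each turn has two equally likely actions, one of them fatal. Then $V_2=(3/4)^H$, while conditioning on the first rollout's correct prefix gives $S_2\le(H+1)2^{-H}$.

**Corollary 1 (Mean–Dispersion Selection).** *For binary returns, let the $K$-selector $\mu$ rank candidates by $\mathbb EZ^\mu(x,a)+\beta\operatorname{Std}Z^\mu(x,a)$, where $\beta\ge0$ and $Z^\mu$ is its own return. Then $\mu$ succeeds with probability at least $S_K/(1+\beta^2)$.*

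This is DCGPO's rule with an exact critic of the selected behavior. The next corollary shows that, with an exact critic, splitting the generation budget among rollouts never raises the chance of success.

**Corollary 2 (Budget Allocation).** *For binary returns, allow each rollout of an $L$-rollout search to choose among $K'$ fresh candidates per turn by any rule. If $LK'\le K$, the search succeeds with probability at most $V_K$.*

With graded returns, a search can secure a modest return and then try for a larger one. This advantage is bounded independently of the horizon.

**Theorem 2 (General Returns).** *Let $L\ge1$.*

*(a) For every $L$-rollout search with output law $P$, some $K$-selector has a trajectory law $\tilde P\ge(1-1/K)^{L-1}P$. Hence $V_K\ge(1-1/K)^{L-1}S_L$, and $V_K\ge S_K/e$.*

*(b) Ranking by $\operatorname{ex}(Z^\pi(x,a))$ has value at least $\operatorname{ex}(Z^\pi(x_0))\ge\frac K{K+L-1}B_L$.*

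*(c) Let $K\to\infty$ with $L/K\to\lambda\in(0,\infty)$. The infima of $V_K/S_L$ and $V_K/B_L$ over environments and generators tend to $e^{-\lambda}$ and $1/(1+\lambda)$, respectively.*

The construction in part (a) does not use the reward. It reproduces the output of any search within total variation $(L-1)/K$. Proofs are in Appendix B.

### 4.2 Distribution-Guided Exploration

We now start without a critic. The agent receives $T$ tasks, which may depend on earlier episodes, and executes one trajectory on each.

**Assumption 1 (Linear Return Distribution).** *Features $\phi(x,a)\in\mathbb R^d$ with $\|\phi\|\le1$ are available before $a$ is executed. There is a known $R\ge1$ such that, for each $g:[0,1]\to[-1,1]$, some $\theta$ with $\|\theta\|\le R$ satisfies $\mathbb Eg(Z^\pi(x,a))=\langle\phi(x,a),\theta\rangle$ for all $(x,a)$ in all tasks. For binary returns, this is required only for $g(z)=z$.*

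The assumption concerns the single policy $\pi$ and does not require Bellman completeness.

**Algorithm 1: Optimistic Distribution-Guided Selection**

Set $\omega=(2KRHT)^{-2}$, $\kappa=1/(HT)$, $M=\lceil HT^3/\omega\rceil$ and $\mathcal D=\emptyset$. In each episode:

1. Let $\Lambda=\omega I_d+\sum_{(\xi,y)\in\mathcal D}\xi\xi^\top$. For $v\in[0,1]$, set
$$\hat\theta_v=\Lambda^{-1}\sum_{(\xi,y)\in\mathcal D}\xi\,y(v),\qquad U_v(\phi)=\langle\phi,\hat\theta_v\rangle+\kappa\|\phi\|_{\Lambda^{-1}}.$$
2. At each turn $t=0,\dots,H-1$, draw $K$ candidates and execute one with the highest score. The score is $U_0(\phi)$ for binary returns and $\sup_{v\in[0,1]}\{v+\psi^{-1}(U_v(\phi))\}$ for general returns.
3. After the episode, for $t\le H-2$, let $\xi_t$ be $\phi(x_t,a_t)$ minus the average of $\phi(x_{t+1},a)$ over $M$ fresh, unexecuted draws from $\pi$. Set $y_t\equiv0$. For the last turn, set $\xi_{H-1}=\phi(x_{H-1},a_{H-1})$ and $y_{H-1}(v)=\psi(G-v)$.
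4. If some $t$ has $\|\xi_t\|_{\Lambda^{-1}}>1$, add one such pair $(\xi_t,y_t)$ to $\mathcal D$.

The expression maximized in step 2 is piecewise linear in $v$, so the algorithm runs in polynomial time.

**Theorem 3 (Exploration without Resets).** *Let Assumption 1 hold, let $G_i$ be the return on task $x_0^i$, and set*

$$\Gamma=5+5R\left(1+d\log_2(1+16K^2R^2H^2T^3)\right).$$

*For binary returns, Algorithm 1 satisfies*

$$\mathbb E\sum_{i=1}^TG_i\ge\mathbb E\sum_{i=1}^T\text{pass@}K(x_0^i)-\Gamma.\tag{3}$$

*For general returns and every $L$, the same bound holds with $\frac K{K+L-1}B_L(x_0^i)$ in place of pass@$K$.*

Suppose that the generator succeeds with probability $p$. Plain sampling needs $1/p$ episodes on average to see one success. With $K=\lceil1/p\rceil$, Algorithm 1 is expected to solve a constant fraction of its first $O(Rd\log(RdH/p))$ tasks. The polynomial cost in $1/p$ moves from the environment to the generator. Appendix C gives the proof and shows that a loss of order $d$ is unavoidable.

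### 4.3 Learning a Selector from a Search

The selector in Theorem 2(a) imitates a *stopped search*. After each rollout, stop with probability $1/K$ and output that rollout. If this never happens, keep the search's own output. Appendix B.2 shows that the resulting law $\tilde P$ has next-action probabilities proportional to $\pi(a\mid x)s^*(x,a)$ for some $s^*$ with values in $[1/K,1]$.

To learn $s^*$, run the stopped search once on each of $n$ i.i.d. tasks. At every pair $(x,a)$ on an output trajectory, draw $8K$ fresh, unexecuted candidates and record the loss

$$\ell_f=-\log\frac{f(x,a)}{f(x,a)+\sum_{k=1}^{8K}f(x,a^k)}.\tag{4}$$

Let $\hat f$ minimize the total loss over a finite class $\mathcal F$ of functions into $[1/K,1]$. The agent $\mu_f$ draws candidates until one is accepted, accepting $a$ with probability $f(x,a)$. It never resets and draws at most $K$ candidates per turn in expectation.

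**Theorem 4 (Horizon-Free Learning).** *If $s^*\in\mathcal F$, then with probability at least $1-\delta$,*

$$\operatorname{TV}(\mu_{\hat f},\tilde P)\le\varepsilon_n:=140\sqrt{\log(2|\mathcal F|/\delta)/n},$$

*where both laws include a fresh task. Hence a search with expected return $J$ yields an agent with expected return at least $(1-1/K)^{L-1}J-\varepsilon_n$.*

The procedure needs only samples from the generator. The proof is in Appendix D.

## 5 SCOPE AND LIMITATIONS

**Determinism.** Transitions must be determined by the history that the critic sees. If success is an external coin flip, a search can retry the flip and a selector cannot. Searches that show failed branches to the generator are also outside the model, because they change $\pi$.

**Critic quality.** Theorems 1 and 2 use exact critics, which may be expensive to represent. With a fixed imperfect critic, backtracking can be much better than forward sampling (Rohatgi et al., 2025).

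**Learning costs.** Theorem 3 competes with independent rollouts, and it uses polynomially many extra generator calls between episodes. We do not prove a from-scratch guarantee against general tree search. Theorem 4 covers general searches, but it needs resets during training and bounds the number of candidates only in expectation. We do not analyze DCGPO's actor update.

## 6 CONCLUSIONS

In deterministic environments with binary rewards, $K$ well-ranked candidates per turn are worth at least $K$ rollouts of any tree search. General returns cost a factor of at most $e$, regardless of the horizon. With a linear critic, selection reaches pass@$K$ from scratch at an interaction cost logarithmic in $K$. These results give a quantitative basis for DCGPO's premise that ranking turns before execution saves environment interactions.

## A RELATED WORK

**Selection and search.** Georgakopoulos et al. (2019) bound how much two choices per step raise the probability of an event relative to a simple random walk. Rohatgi et al. (2025) bound the cost of forward sampling with exact values by an action-level coverage coefficient. Closest to our question, Azarmehr et al. (2026) show that a rewinding algorithm minimizing the expected number of generated states can be taken to produce a path with pendant leaves. That algorithm may draw arbitrarily many samples at one state. We fix the number of candidates per turn and compare it with the number of leaves of a search. To our knowledge, this comparison and its sharp constants are new.

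Several tools are classical. Lemma 2 is an explicit special case of Border's (1991) feasibility theorem. Replacing a procedure by its next-action marginals follows Derman & Strauch (1966). The factor $1/2$ in Theorem 2(b) uses a threshold argument from prophet inequalities (Samuel-Cahn, 1984).

**Distributional critics and exploration.** Moerland et al. (2018) propose optimism over return distributions in deterministic environments. Zhou et al. (2025) use the generator's return distribution to solve KL-regularized control, and Kostrikov et al. (2022) use expectiles to approximate a maximum over actions.

Foster et al. (2025) trade reward queries for generation in linear softmax models. Their algorithms generate complete responses before querying a reward, or use resets. Ke et al. (2026) obtain regret $\tilde O(\sqrt{d^2H^6T})$ against the optimal policy when all policies have linear values. Theorem 3 has a weaker benchmark than theirs, but it assumes linearity for one policy and is logarithmic in $H$ and $T$. Its counting argument follows Abbasi-Yadkori et al. (2011) and Wen & Van Roy (2013). Equation 4 is the ranking loss studied by Ma & Collins (2018). Its trajectory-level analysis follows the approach of Foster et al. (2024) to behavior cloning.

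## B SELECTION VERSUS TREE SEARCH

### B.1 Binary Returns

We use the convention $0^0=1$.

**Lemma 1 (Minimum of Independent Draws).** *Let $1\le l\le n$ be integers. Let $Y,Y_1,\dots,Y_n$ be i.i.d., bounded and nonnegative. If $0\le c\le y$ and $y^n\le\mathbb E\min_kY_k^n$, then*

$$\mathbb E\left[Y\min(c,Y)^{l-1}\right]\ge y\,c^{l-1}.$$

*Proof.* We may increase $y$ until $y^n=\mathbb E\min_kY_k^n$. The case $y=0$ is trivial, so rescale to $y=1$. Then $\min(c,Y)\ge c\min(1,Y)$, which gives $Y\min(c,Y)^{l-1}\ge c^{l-1}\min(Y,Y^n)$. Since

$$\min(Y,Y^n)=1+(Y-1)^+-(1-Y^n)^+,$$

it suffices to prove $\mathbb E(Y-1)^+\ge\mathbb E(1-Y^n)^+$.

Let $W=\min_kY_k^n$ and $s=\Pr(Y>1)$. As $\mathbb EW=1$, we have $s<1$. Moreover, $\Pr(W\le1)=1-s^n$, so for some $\alpha\in[0,1]$,

$$\mathbb E(W-1)^+=\mathbb E(1-W)^+=\alpha(1-s^n).$$

Considering the first index with $Y_k\le1$ gives

$$\mathbb E(1-W)^+\ge(1+s+\dots+s^{n-1})\,\mathbb E(1-Y^n)^+.$$

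Therefore $\mathbb E(1-Y^n)^+\le\alpha(1-s)$.

For the other side, $\prod_kY_k\ge W$ and independence give

$$\left(\mathbb E[Y\mathbf 1_{Y>1}]\right)^n\ge\mathbb E[W\mathbf 1_{W>1}]=(1-\alpha)s^n+\alpha.$$

By concavity of the $n$-th root, $\mathbb E[Y\mathbf 1_{Y>1}]\ge(1-\alpha)s+\alpha$. Subtracting $s$ yields $\mathbb E(Y-1)^+\ge\alpha(1-s)$. □

*Proof of Theorem 1.* Define $y(x)=(1-V_K(x))^{1/K}$. By Equation 1, $y(x)^K=\mathbb E\min_ky(xa^k)^K$. On complete trajectories, $y=1-G$.

Fix a search. At any moment, let $c$ be the smallest value of $y$ among the histories visited so far, including the current history $x$. During rollout $i$, consider

$$y(x)\,c^{L-i}.$$

A fresh action $a$ replaces $y(x)$ by $Y=y(xa)$ and $c$ by $\min(c,Y)$. Since $c\le y(x)$, Lemma 1 with $n=K$ and $l=L-i+1$ shows that this quantity is a submartingale along the rollout.

Let $c_i$ be the value of $c$ after rollout $i$, with $c_0=y(x_0)$. Rollout $i$ starts at a visited history, so the submartingale starts at a value of at least $c_{i-1}^{L-i+1}$. It ends at $(1-G(\tau_i))c_i^{L-i}$. Let $F_i$ indicate that the first $i$ rollouts all fail, with $F_0=1$. Multiplying by $F_{i-1}$ and taking expectations gives

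$$\mathbb E\left[F_i\,c_i^{L-i}\right]\ge\mathbb E\left[F_{i-1}\,c_{i-1}^{L-i+1}\right].$$

Iterating yields $\mathbb EF_L\ge y(x_0)^L=(1-V_K)^{L/K}$, which proves Equation 2. If $H=1$ and the generator succeeds with probability $p$, both sides of Equation 2 equal $(1-p)^K$. □

*Proof of Corollary 1.* Let $b=1/(1+\beta^2)$. The score $p+\beta\sqrt{p(1-p)}$ is concave in the success probability $p$. It is below $1$ on $[0,b)$ and at least $1$ on $[b,1]$, so it is strictly increasing on $[0,b]$. The selected candidate therefore has success probability at least $\min(b,\max_kp_k)$, where $p_k=V^\mu(xa^k)$.

If $p_k\ge bV_K(xa^k)$ for all $k$, this minimum is at least $b\max_kV_K(xa^k)$. Backward induction gives $V^\mu\ge bV_K\ge bS_K$. □

*Proof of Corollary 2.* Use $y=(1-V_K)^{1/L}$. Given the past, let $Y=y(xa)$, where $a$ is the action that the rollout selects. Generating $L$ independent copies of $Y$ takes at most $K$ candidates, so $\mathbb E\min_{j\le L}Y_j^L\ge y(x)^L$. The proof of Theorem 1 now applies with $n=L$ and gives $\mathbb EF_L\ge1-V_K$. □

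### B.2 General Returns

**Lemma 2 (Bounded Reweighting).** *Fix a history. Let $s(a)\in[1/K,1]$ and $\bar s=\mathbb E_\pi s$. Some rule that uses only $\bar s$ and the values of $s$ on $K$ candidates executes an action with law $\pi s/\bar s$.*

*Proof.* Let $\rho=s/\bar s$ and $c=1/(K\bar s)\le1$, so that $c\le\rho\le Kc$. If $c=1$, then $\rho=1$ almost surely and we execute the first candidate.

Otherwise define $z\in(0,1)$ by $(1-z)^{K-1}=c$. Scan the first $K-1$ candidates and accept $a$ with probability $z(\rho(a)-c)/(1-c)$. This is at most one because

$$1-c=z\sum_{j=0}^{K-2}(1-z)^j\ge z(K-1)c.$$

Execute the first accepted candidate, or the last candidate if none is accepted. Each trial accepts with probability $z$. Hence $a$ is executed with probability $\pi(a)(\rho(a)-c)+c\pi(a)=\pi(a)\rho(a)$. □

*Proof of Theorem 2(a).* Let $N$ be geometric on $\{1,2,\dots\}$ with parameter $1/K$, independent of the search. The stopped search outputs $\tau_N$ if $N\le L$, and otherwise outputs the search's choice $\tau_{i^*}$. Call its law $\tilde P$. Given the complete run of the search, the output is $\tau_{i^*}$ with probability at least

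$$\Pr(N=i^*)+\Pr(N>L)\ge(1-1/K)^{L-1}.$$

Thus $\tilde P\ge(1-1/K)^{L-1}P$.

Write $\tilde P(x)$ for the probability that the output has prefix $x$. Let $E_i(x)$ be the event that $N\ge i$ and rollout $i$ draws a fresh action at $x$. Put $\nu(x)=\sum_{i\le L}\Pr(E_i(x))$. Given $E_i(x)$, that action has law $\pi(\cdot\mid x)$ and, independently, $N=i$ with probability $1/K$. It follows that

$$\tfrac1K\,\nu(x)\pi(a\mid x)\le\tilde P(xa)\le\nu(x)\pi(a\mid x).$$

The lower bound adds the disjoint events that rollout $i$ draws $a$ at $x$ and $N=i$. The upper bound holds because every action on the output was freshly drawn by some rollout $i\le N$.

Set $s^*(x,a)=\tilde P(xa)/(\nu(x)\pi(a\mid x))$, with value $1$ when the denominator vanishes. Then $s^*\in[1/K,1]$. Lemma 2 implements the next-action law $\tilde P(xa)/\tilde P(x)$ at every history of positive probability. Transitions are deterministic, so the resulting selector has trajectory law $\tilde P$. □

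For a bounded family $U=(U_v)_{v\in[0,1]}$, define $\mathcal I(U)=\sup_v\{v+\psi^{-1}(U_v)\}$. This is the smallest $y$ such that $U_v\le\psi(y-v)$ for all $v$.

**Lemma 3 (Expectile Scores).** *(i) If $Y\in[0,1]$ and $U_v=\mathbb E\psi(Y-v)$, then $\mathcal I(U)=\operatorname{ex}(Y)$. (ii) If $U_v\le\mathbb E_{a\sim\pi}U_v^a$ for all $v$, then $\mathcal I(U)\le\mathbb E\max_{k\le K}\mathcal I(U^{a^k})$.*

*Proof.* The function $\psi$ is subadditive. For any bounded $Y$ and $y=\operatorname{ex}(Y)$, we therefore have

$$\mathbb E\psi(Y-v)\le\mathbb E\psi(Y-y)+\psi(y-v)=\psi(y-v),$$

with equality at $v=y$. This proves (i).

For (ii), take $Y=\mathcal I(U^a)$. Then $U_v\le\mathbb E\psi(Y-v)\le\psi(y-v)$, so $\mathcal I(U)\le y$. Apply Lemma 2 with $s=1$ on $\{Y>y\}$ and $s=1/K$ elsewhere. Since $\mathbb E[s\,(Y-y)]=0$, the value of $Y$ at the executed candidate has mean $y$. The best of the $K$ candidates has at least this mean. □

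*Proof of Theorem 2(b).* The law of $Z^\pi(x)$ is the $\pi$-mixture of the laws of $Z^\pi(xa)$. By Lemma 3, $\operatorname{ex}(Z^\pi(x_t))$ is a submartingale under expectile ranking, and it ends at $G$. The selector's value is thus at least $v=\operatorname{ex}(Z^\pi(x_0))$.

Take $L$ independent returns $G_j$ of the generator. Use $\psi(u)\ge Ku$ for the largest and $\psi(G_j-v)\ge-v$ for the others. This gives

$$0=\mathbb E\sum_j\psi(G_j-v)\ge K(B_L-v)-(L-1)v,$$

which rearranges to the claim. □

### B.3 Sharpness

*Proof of Theorem 2(c).* Parts (a) and (b) give the lower bounds. For the upper bounds, fix an integer $J$ and $q\in(0,1/K)$, and set $r_j=(Kq)^{J-j}$. The environment starts at hub $0$ and has the following states.

- At hub $j<J$, the generator *cashes out* with probability $1/2$, ending with return $r_j$. Otherwise it moves to gate $j$.
- At gate $j$, it moves to hub $j+1$ with probability $q$. Otherwise it ends with return $0$.
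- Hub $J$ ends with return $r_J=1$.

The value of $V_K$ at gate $j$ is at most $Kq$ times its value at hub $j+1$. By induction, its value at hub $j$ is at most $r_j$.

Consider the following search, with an integer parameter $b$. At each new hub it runs $b$ rollouts and gives up unless both first actions appear. It then restarts from the gate until a rollout passes, and proceeds to the next hub. It makes at most $L'=L-Jb$ gate trials in total and outputs its best trajectory.

Draw the first actions of all these rollouts in advance. With probability at least $1-J2^{1-b}$, both actions appear at every hub. On this event the return is at least $r_{\min(J,X)}$, where $X\sim\operatorname{Bin}(L',q)$ is independent of the event. Hence

$$\frac{S_L}{V_K}\ge(1-J2^{1-b})\sum_{j=0}^J\binom{L'}jK^{-j}(1-q)^{L'-j}.$$

Let $q\to0$, then $K\to\infty$, then $b\to\infty$, and finally $J\to\infty$. The right side tends to $e^\lambda$.

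For $B_L$, take $J=1$ and change the cash-out probability to $\eta=L^{-1/2}$. We still have $V_K\le Kq$. As $q\to0$,

$$B_L/(Kq)\to1-(1-\eta)^L+(1-\eta)L/K.$$

This tends to $1+\lambda$ as $K\to\infty$. □

### B.4 Moments

*Proof of Proposition 1.* For the first claim, apply Lemma 2 with $s(x,a)=(1+(K-1)\mathbb E[Z^\pi(x,a)^m])/K$. Both $s$ and $\bar s$ are functions of visible moments. The likelihood ratios telescope, so the selector reweights trajectories in proportion to $1+(K-1)G^m$.

Let $y=(\mathbb E_\pi G^{m+1})^{1/(m+1)}$. Then $K^{-1/(m+1)}\le y\le1$, and so $Ky^m\ge1$. The selector's value is

$$\frac{\mathbb E_\pi[G+(K-1)G^{m+1}]}{1+(K-1)\mathbb E_\pi G^m}\ge\frac{Ky^{m+1}}{1+Ky^m}\ge\frac y2.$$

For the second claim, we match moments by interpolation. Let $\eta=2eK^{-1/(m+1)}$. The claim is trivial if $\eta\ge1$, so assume $\eta<1$. Put $t_i=i\eta/m$ for $0\le i\le m$, and let $w_i$ be the value at $1$ of the $i$-th Lagrange basis polynomial for these nodes. Then $\sum_iw_it_i^j=1$ for $0\le j\le m$, and

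$$C:=\sum_iw_i^+\le\sum_i\frac{(m/\eta)^m}{i!\,(m-i)!}\le(2e/\eta)^m.$$

The probability laws $P_0=C^{-1}\sum_iw_i^+\delta_{t_i}$ and $P_1=C^{-1}(\delta_1+\sum_iw_i^-\delta_{t_i})$ therefore share their first $m$ moments.

Let the generator's first action lead to branch $1$ with probability $\eta$ and to branch $0$ otherwise. In branch $j$, its second action determines a return with law $P_j$. Then $\Pr_\pi(G=1)=\eta/C\ge2e/K$. All first-turn candidates look identical to an $m$-moment selector, so it enters branch $1$ with probability $\eta$. Returns in branch $0$ are at most $\eta$. Its value is at most $2\eta<11K^{-1/(m+1)}$.

Finally, on $\mathcal E_K$ the expectile $v=\operatorname{ex}(Z^\pi(x_0))$ satisfies $1-v\le K\mathbb E_\pi(G-v)^+=\mathbb E_\pi(v-G)^+\le v$. Thus $v\ge1/2$, and Theorem 2(b) applies. □

## C EXPLORATION WITH A LEARNED CRITIC

For $p\ge0$, define $\Phi(p)=1-((1-p)^+)^K+(p-1)^+$. This extends pass@$K$ to optimistic probabilities above one. It is increasing and $K$-Lipschitz. It satisfies $\Phi(p)\ge p$, with equality for $p\ge1$.

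**Lemma 4 (Optimistic Success Probabilities).** *For i.i.d. bounded $Y,Y_1,\dots,Y_K\ge0$, we have $\mathbb E\max_k\Phi(Y_k)\ge\Phi(\mathbb EY)$.*

*Proof.* If $\mathbb EY\ge1$, use $\Phi(Y)\ge Y$. Otherwise let $a=\mathbb E\min(Y,1)$ and $b=\mathbb E(Y-1)^+$. Pointwise,

$$\max_k\Phi(Y_k)\ge1-\prod_k(1-Y_k)^++\sum_k(Y_k-1)^+\prod_{j\ne k}(1-Y_j)^+.$$

Indeed, a product of $K$ nonnegative factors is at least the $K$-th power of the smallest, and at most one summand is nonzero. The right side has expectation $\Phi(a)+b\Phi'(a)$. This is at least $\Phi(a+b)$ by concavity on $[0,1]$. □

*Proof of Theorem 3.* Let $\bar\phi(x)=\mathbb E_{a\sim\pi}\phi(x,a)$. Choose $\theta_v$ with $\|\theta_v\|\le KR$ and $\langle\phi(x,a),\theta_v\rangle=\mathbb E\psi(Z^\pi(x,a)-v)$. In the binary case only $v=0$ is used. Before the last turn, determinism gives

$$\langle\phi(x,a)-\bar\phi(xa),\theta_v\rangle=0.\tag{5}$$

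**Confidence bounds.** Call an average in step 3 *accurate* if it is within $\sqrt{\omega/T}$ of its mean. Its mean squared error is at most $1/M$. By Markov's inequality and a union bound, all averages are accurate with probability at least $1-1/T$.

Condition on the past and the task of an episode before which all averages were accurate. The errors $\epsilon_j=y_j(v)-\langle\xi_j,\theta_v\rangle$ of the stored pairs have $|\epsilon_j|\le KR\sqrt{\omega/T}$, and there are at most $T$ of them. Therefore

$$\|\hat\theta_v-\theta_v\|_\Lambda=\Big\|\sum_j\xi_j\epsilon_j-\omega\theta_v\Big\|_{\Lambda^{-1}}\le\|\epsilon\|_2+KR\sqrt\omega\le\kappa.$$

For every $\phi\in\mathbb R^d$, it follows that

$$\langle\phi,\theta_v\rangle\le U_v(\phi)\le\langle\phi,\theta_v\rangle+2\kappa\|\phi\|_{\Lambda^{-1}}.\tag{6}$$

**Properties of the score.** In the binary case, let $I(\phi)=\Phi(U_0(\phi)/K)$ and $b=\text{pass@}K(x_0)$. Equation 6 shows that $U_0\ge0$ on the convex hull of the features. In the general case, let $I(\phi)=\mathcal I(U(\phi))$ and $b=\operatorname{ex}(Z^\pi(x_0))$. In both cases the algorithm ranks by $I$, which has four properties on this convex hull.

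1. By Equation 6 and Lemma 3(i), $I(\bar\phi(x_0))\ge b$.
2. Each $U_v$ is convex, so Lemma 4 or Lemma 3(ii) gives $I(\bar\phi(x))\le\mathbb E\max_kI(\phi(x,a^k))$.
3. Each $U_v$ is subadditive, and $\psi^{-1}$ and $u\mapsto\Phi(u/K)$ are increasing and $1$-Lipschitz. Hence $I(\phi)-I(\phi')\le\sup_vU_v(\phi-\phi')^+$. At the last turn, $\langle\phi,\theta_v\rangle=\psi(G-v)$, so $I(\phi)\le G+2\kappa\|\phi\|_{\Lambda^{-1}}$.
4. Equation 6 gives $U_v\le K(1-v)+4KR$. Since $\psi^{-1}(u)\le u/K$ and $\Phi(p)\le\max(1,p)$, we have $I\le5R$.

**One episode.** Let $I_t=I(\phi(x_t,a_t))$ for $t<H$, and $I_H=G$. Define $\zeta_t=\phi(x_t,a_t)-\bar\phi(x_{t+1})$ for $t\le H-2$, and $\zeta_{H-1}=\phi(x_{H-1},a_{H-1})$. Call turn $t$ *novel* if $\|\zeta_t\|_{\Lambda^{-1}}>2$. This event is determined by $(x_t,a_t)$.

Properties 1 and 2 give $\mathbb EI_0\ge b$. At a turn that is not novel, properties 2 and 3 with Equations 5 and 6 give $\mathbb E[I_{t+1}\mid x_t,a_t]\ge I_t-4\kappa$. Stop at the first novel turn, or at $H$ if there is none. Property 4 then yields

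$$b\le\mathbb EG+4/T+5R\Pr(\text{some turn is novel}).\tag{7}$$

**Counting novel episodes.** If the episode's own averages are accurate, then $\|\xi_t-\zeta_t\|_{\Lambda^{-1}}\le1$. A novel turn then forces an addition to $\mathcal D$. Each addition at least doubles $\det\Lambda$, which stays between $\omega^d$ and $(\omega+4T)^d$. There are thus at most $d\log_2(1+4T/\omega)$ additions. At most one further episode contains the first inaccurate average.

Episodes after that average contribute at most $T\cdot(1/T)=1$ to the expected shortfall. Summing Equation 7 over the others bounds the total expected shortfall by $\Gamma$. In the general case, Theorem 2(b) gives $b\ge\frac K{K+L-1}B_L$. □

**Dependence on dimension.** Take one turn with $d$ equally likely actions and one-hot features. Let a single action, chosen uniformly in advance, be successful. Then $R=1$, and pass@$K\ge1-1/e$ for $K\ge d$. Any learner succeeds in episode $i$ with probability at most $i/d$. Its expected shortfall over the first $\lfloor d/2\rfloor$ episodes is therefore $\Omega(d)$.

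## D LEARNING FROM A STOPPED SEARCH

Fix $f\in\mathcal F$ and a history $x$. Let $\rho=s^*/\mathbb E_\pi s^*$ and $\rho'=f/\mathbb E_\pi f$. Both take values in $(0,K]$ and have mean one under $\pi$. The next-action laws of $\tilde P$ and $\mu_f$ are $\pi\rho$ and $\pi\rho'$. Define

$$g(x)=\mathbb E_\pi(\sqrt\rho-\sqrt{\rho'})^2,\qquad h(x)=1-\mathbb E\left[e^{(\ell_{s^*}-\ell_f)/2}\mid x\right].$$

**Lemma 5 (One-Turn Comparison).** *We have $g(x)\le24h(x)$.*

*Proof.* Draw $a^0,\dots,a^{8K}$ independently from $\pi$. Write $\rho_0=\rho(a^0)$, $A=\sum_{k\ge1}\rho(a^k)$ and $W=\rho_0+A$. Define $\rho_0'$, $A'$ and $W'$ in the same way from $\rho'$.

A change of measure gives $1-h=\mathbb E\sqrt{\rho_0\rho_0'W/W'}$. By exchangeability, $\mathbb E[\rho_0'W/W']=\mathbb EW/(8K+1)=1$. Hence

$$2h=\mathbb E\left(\sqrt{\rho_0}-\sqrt{\rho_0'W/W'}\right)^2.$$

Each of $A$ and $A'$ has mean $8K$ and variance at most $8K^2$. By Chebyshev's inequality, both are at least $K$ with probability at least $33/49>2/3$. On this event $W\le2A$ and $W'\le2A'$, so

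$$\left|\sqrt{\rho_0}-\sqrt{\rho_0'W/W'}\right|=\frac{|\rho_0A'-\rho_0'A|}{\sqrt{W'}\left(\sqrt{\rho_0W'}+\sqrt{\rho_0'W}\right)}\ge\frac12\left|\sqrt{\rho_0}-\sqrt{\rho_0'A/A'}\right|.$$

The pair $(A,A')$ is independent of $a^0$. For every constant $c$, we have $\mathbb E_\pi(\sqrt\rho-c\sqrt{\rho'})^2\ge1-(1-g/2)^2\ge g/2$. Thus $2h\ge\frac23\cdot\frac14\cdot\frac g2$. □

*Proof of Theorem 4.* For a trajectory, let $D_f=\sum_{t<H}h(x_t)$. Set $\Delta_f=\mathbb E_{\tilde P}\min(1,D_f)$ and $\iota=\log(2|\mathcal F|/\delta)$. Write $\mathcal L(f)$ for the total training loss and $D_f^i$ for the value of $D_f$ on training trajectory $i$.

**Estimation.** Since $(1-h)e^h\le1$, conditioning turn by turn gives

$$\mathbb E\exp\Big(\tfrac12(\mathcal L(s^*)-\mathcal L(f))+\sum_iD_f^i\Big)\le1.$$

Since $e^{-u}\le1-u/2$ on $[0,1]$, we also have $\mathbb E\exp(n\Delta_f/2-\sum_iD_f^i)\le1$. By Markov's inequality and a union bound, with probability at least $1-\delta$ both exponents are at most $\iota$ for all $f$. Adding them and using $\mathcal L(\hat f)\le\mathcal L(s^*)$ gives $\Delta_{\hat f}\le4\iota/n$.

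**From turns to trajectories.** Fix $f$ and draw a fresh trajectory from $\tilde P$. Let $Y_t=\prod_{j<t}\sqrt{\rho'(x_j,a_j)/\rho(x_j,a_j)}$. Then

$$\operatorname{TV}(\mu_f,\tilde P)=\mathbb E(1-Y_H^2)^+\le2\mathbb E(1-Y_H)^+.$$

Let $\sigma$ be the first $t<H$ with $Y_t\ge2$ or $\sum_{j\le t}h(x_j)>1$, and let $\sigma=H$ if there is none. In every case,

$$(1-Y_H)^+\le|Y_\sigma-1|+\mathbf 1\{D_f>1\}.$$

We have $\Pr(D_f>1)\le\Delta_f$, and Lemma 5 gives $\mathbb E\sum_{t<\sigma}g(x_t)\le24\Delta_f$.

The increment $Y_{t+1}-Y_t$ has conditional mean $-Y_tg(x_t)/2$ and conditional second moment $Y_t^2g(x_t)$. Also, $Y_t<2$ for $t<\sigma$. Splitting $Y_\sigma-1$ into its drift and martingale parts gives

$$\mathbb E|Y_\sigma-1|\le24\Delta_f+2\sqrt{24\Delta_f}.$$

As $\Delta_f\le1$, we conclude that $\operatorname{TV}(\mu_f,\tilde P)\le70\sqrt{\Delta_f}$. Substituting $f=\hat f$ proves the first claim. The bound on the return follows from $G\in[0,1]$ and Theorem 2(a). □
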